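# Dimension-Free Smoothed Analysis of PDHG with Feasibility Polishing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility polishing, introduced in the solver PDLP, seeks solutions of a linear program (LP) with a tiny constraint violation $\epsilon$ and a moderate duality gap $\delta$. We determine the cost of this goal on smoothed instances.

Take any $m\times n$ standard-form LP whose data have norm at most one, with $m$ and $n-m$ proportional to $n$, and add Gaussian noise of variance $\sigma^2/n$ to every entry. For large $n$, the following holds with overwhelming probability. If the perturbed LP has a primal-dual optimum of norm at most $R$, then the restarted primal-dual hybrid gradient method, followed by a new *graded* polishing, needs
$$O\big(\delta^{-1/3}+\log(1/\epsilon)\big)$$
matrix-vector products, for all $\delta\ge n^{-1/3}$ and $\epsilon\le\delta$. The constant depends only on $\sigma$, $R$ and the aspect ratio. It involves neither the dimension nor any Hoffman constant, but our bound on it is not polynomial in $1/\sigma$. For small $\sigma$ and large $R$, no matrix-free algorithm has a better rate on this class.

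## 1 Introduction

First-order methods can handle linear programs far too large to factorize, but they are often slow to reach tight tolerances. Applegate et al. [1] proposed treating the two tolerances differently. Their solver, PDLP, runs the restarted primal-dual hybrid gradient method (PDHG) until the gap is moderate. It then drops the objective and *polishes* the primal and dual solutions until they are almost exactly feasible. This raised the number of instances solved in their large-scale benchmark from two to eight out of eleven.

They close by predicting that this relaxed goal enlarges the class of LPs that first-order methods provably solve. Their analysis bounds both the polishing time and the resulting loss of objective value by a Hoffman constant, which can be exponentially bad. It leaves open how large the class is, and whether dropping the objective is the right way to polish.

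We address both questions in the smoothed model of Spielman and Teng [2], with noise of fixed size $\sigma$ relative to the data. We assume that $m$ and $n-m$ are proportional to $n$ and that the optimum has norm at most $R$. Our contributions are:

1. **A dimension-free error bound.** Whatever the original LP, the perturbed LP has *cubic growth* with overwhelming probability, at all scales above $n^{-1/7}$ (Theorem 2). Roughly, a feasible pair with gap $\rho^3$ lies within $O(\rho)$ of the optimum.

2. **Graded polishing.** We polish under a slowly growing budget on reduced cost. On smoothed instances this takes $O(\delta^{-1/3}+\log(1/\epsilon))$ products for $\delta\ge n^{-1/3}$ (Theorem 3). For polishing without a budget, as in [1], we obtain $O(\delta^{-1/2}+\log(1/\epsilon))$ for $\delta\ge n^{-1/4}$.

3. **A matching lower bound.** For small $\sigma$ and large $R$, there is an LP whose perturbation requires $\Omega(\delta^{-1/3}+\log(1/\epsilon))$ products from every adaptive randomized algorithm, for small $\delta\ge n^{-1/3}$ and $e^{-n}\le\epsilon\le\delta$ (Theorem 4).

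Without noise, the best dimension-free bound under the same norm assumptions is of order $1/\epsilon$, even for linear equations [3]. Noise therefore improves the dependence on the feasibility tolerance exponentially, while the dependence on the gap stays polynomial.

**Outline.** Section 2 fixes the model. Section 3 presents the algorithm, and Section 4 states the results on smoothed instances. Appendices A–C contain the proofs.

### 1.1 Related literature

**Restarted PDHG.** Linear convergence on LPs is known in terms of sharpness [4], total unimodularity [5] and level-set geometry [6]. Cole et al. [7] give a different first-order method governed by circuit imbalance. Restarting under a growth condition is a standard idea [8], and our first phase is an instance of it.

**Average-case and smoothed analysis.** Polynomial bounds are known for the simplex method [2, 9], interior-point methods [10], the perceptron [11], and gradient methods for matrix games [12]. The closest work is by Xiong [13]. On a planted Gaussian model with proportional dimensions, he shows that restarted PDHG needs $\tilde O(n^{2.5})+O(n\log(1/\epsilon))$ iterations.

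These results reach arbitrarily small gaps, and the smoothed ones are polynomial in $1/\sigma$. However, their iteration bounds grow with the dimension, whereas ours stays bounded as $n\to\infty$. For square linear systems, Gaussian smoothing leaves an $\Omega(n)$ lower bound intact [14].

**Random LPs.** Optimal values of centered random LPs are studied in [15, 16, 17], and [17] corrects infeasibility under a restricted isometry assumption. Aldous and Percus [18] predicted a cubic relation between excess cost and distance for random matching and traveling salesman problems.

**Techniques.** We use Gordon's comparison theorem [19, 20]. Changing variables from the data to the optimal basis is familiar from [2, 9]. The decoupling in Lemma 3 is the Hubbard–Stratonovich device, as used in [21]. Appendix C uses Gaussian conditioning in the manner of [22, 23], and its value computation is of the kind in [16].

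## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, and $v^+$ is the positive part of $v$. A vector or matrix is *normal* if its entries are independent $N(0,1/n)$. Arithmetic is exact.

**Linear programming.** For $A\in\mathbb R^{m\times n}$, consider
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\}.\tag{1}$$
A *triple* is a point $(x,y,s)$ with $x,s\ge0$. It is an *$(\epsilon,\delta)$-solution* if
$$\|Ax-b\|\le\epsilon,\qquad \|A^\top y+s-c\|\le\epsilon,\qquad |c^\top x-b^\top y|\le\delta.$$
Given an optimal triple $(x^\star,y^\star,s^\star)$, define
$$\mathrm{res}=\|(Ax-b,\ A^\top y+s-c)\|,\qquad \mathrm{comp}=s^{\star\top}x+x^{\star\top}s,\qquad \mathrm{dist}=\|(x,y)-(x^\star,y^\star)\|.$$
For a feasible triple, comp is the duality gap. Shrinking a triple toward the optimum by a factor $t\in[0,1]$ multiplies all three quantities by $t$.

**Smoothed instances.** Fix $\sigma\in(0,1]$, $\beta\in(0,1/2)$ and $R\ge1$, and let $\beta n\le m\le(1-\beta)n$. A *center* is any $(\bar A,\bar b,\bar c)$ with $\|\bar A\|,\|\bar b\|,\|\bar c\|\le1$. We obtain $(A,b,c)$ by adding independent $N(0,\sigma^2/n)$ noise to each entry. Then $\|A\|,\|b\|,\|c\|\le4$ except with probability $e^{-\Omega(n)}$. Let $\mathcal E_R$ be the event that (1) has an optimum with $\|(x^\star,y^\star)\|\le R$.

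**PDHG.** Consider $\min\{f^\top w: Mw=d,\ w\in\mathcal X\}$, with $\mathcal X$ closed and convex and $\|M\|\le5$. With step size $\eta=1/10$, PDHG [24] is
$$w^{t+1}=\mathrm{proj}_{\mathcal X}\big(w^t-\eta(f-M^\top\lambda^t)\big),\qquad \lambda^{t+1}=\lambda^t+\eta\big(d-M(2w^{t+1}-w^t)\big).$$
We also record $s^{t+1}=f-M^\top\lambda^t+(w^{t+1}-w^t)/\eta$. A *run of length $T$* returns the averages $(\bar w,\bar\lambda,\bar s)$ over $t=1,\dots,T$. Both problems in (1) have this form:

| | $w$ | $\mathcal X$ | $M$ | $d$ | $f$ | $\lambda$ |
|---|---|---|---|---|---|---|
| primal | $x$ | $\mathbb R^n_+$ | $A$ | $b$ | $c$ | $y$ |
| dual | $(y,s)$ | $\mathbb R^m\times\mathbb R^n_+$ | $[A^\top\ I]$ | $c$ | $(-b,0)$ | $-x$ |

## 3 Graded feasibility polishing

**Definition.** The LP has *$K$-cubic growth above $\rho_{\min}$* if, for all $\rho\in[\rho_{\min},1]$, every triple with $\mathrm{res}\le\rho^2$ and $\mathrm{comp}\le\rho^3$ has $\mathrm{dist}\le K\rho$.

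The algorithm rests on two consequences of this property.

1. **Restarted PDHG improves complementarity faster than feasibility.** After $O(1/r)$ iterations, $\mathrm{comp}\le r^3$, but we only know $\mathrm{res}\le r^2$. Polishing without regard to the objective may turn that residual into a gap of order $r^2$.

2. **Slower polishing costs less objective value.** For each $\rho\in[r,1]$, a residual $e\le r^2$ can be quartered in $O(1/\rho)$ iterations at an objective cost of $O(\rho e)$. We therefore start slowly and speed up as the residual shrinks.

> **Algorithm 1** (parameter $K$; $C_0$ is a large absolute constant).
>
> 1. Let $r$ be the largest power of $1/2$ with $32K^2r^3\le\delta$.
> 2. Start at the origin. For $\rho=1,\frac12,\dots,r$, make a PDHG run of length $\lceil 6K^2/(\eta\rho)\rceil$ on the primal problem and restart from its output. Call the final triple $(\hat x,\hat y,\hat s)$.
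> 3. For each of the primal and dual problems, let $(w_0,\hat\lambda)$ be the corresponding parts of this triple, and put $\ell=f-M^\top\hat\lambda$. For $k=0,1,\dots$, set
> $$\rho_k=\min\{1,2^kr\},\qquad e_k=4^{-k}r^2,\qquad \mathcal X_k=\{w\in\mathcal X:\ \ell^\top(w-w_k)\le6K^2\rho_ke_k\}.$$
> If $e_k\le\min\{\epsilon,r^3\}$, output $w_k$. Otherwise, make a run of length $\lceil C_0K^3/\rho_k\rceil$ from $(w_k,0)$ on $\min\{0: Mw=d,\ w\in\mathcal X_k\}$, and let $w_{k+1}=\bar w$.

Projection onto $\mathcal X_k$ is a one-dimensional piecewise linear search. It takes $O(n\log n)$ operations and no product with $A$. By *plain polishing* we mean Step 3 with $\rho_k=1$ and $\mathcal X_k=\mathcal X$, which is the scheme analyzed in [1, Appendix C].

**Theorem 1.** *Suppose that $\|A\|,\|b\|,\|c\|\le4$, that $K\ge\max\{1,\|(x^\star,y^\star)\|\}$, and that the LP has $K$-cubic growth above $\rho_{\min}$. Let $0<\epsilon\le\delta\le1$.*

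*(a) If $\delta\ge256K^2\rho_{\min}^3$, Algorithm 1 returns an $(\epsilon,\delta)$-solution using $O\big(K^4(\delta^{-1/3}+\log(1/\epsilon))\big)$ products.*

*(b) If $\delta\ge CK^3\rho_{\min}^2$ for a suitable absolute constant $C$, plain polishing with a suitable $r=\Theta(\sqrt{\delta/K^3})$ returns one using $O\big(K^4(\delta^{-1/2}+\log(1/\epsilon))\big)$ products.*

The termination criteria can be checked directly, so one can try $K=1,2,4,\dots$ at a constant-factor overhead. We run the algorithm this way below. It then needs no knowledge of the noise or the center.

## 4 Complexity on smoothed instances

**Theorem 2.** *There are $K$ and $n_0$, depending only on $(\sigma,\beta,R)$, such that for $n\ge n_0$ and every center,*
$$\Pr\big(\mathcal E_R\text{ holds and the LP lacks $K$-cubic growth above }n^{-1/7}\big)\le e^{-n^{2/3}}.$$

The exponent has a simple explanation. Noise in $A$ leaves the optimal basis matrix with only $O(tn)$ singular values below $t$. Noise in $b$ puts $\Omega(\rho n)$ basic variables within $\rho/\sqrt n$ of zero, at essentially random positions. When $t$ is a small multiple of $\rho$, these variables block every move of length $\rho$ along the nearly singular directions. Such a move must therefore create a residual of order $\rho^2$, or pay reduced costs of order $\rho^3$.

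Theorems 1 and 2 immediately give our main result.

**Theorem 3.** *There are $C$ and $n_0$, depending only on $(\sigma,\beta,R)$, such that the following holds for $n\ge n_0$ and every center, outside an event of probability $2e^{-n^{2/3}}$. If $\mathcal E_R$ holds, then for all $\delta\in[n^{-1/3},1]$ and $\epsilon\in(0,\delta]$, Algorithm 1 finds an $(\epsilon,\delta)$-solution using at most*
$$C\big(\delta^{-1/3}+\log(1/\epsilon)\big)$$
*products with $A$ and $A^\top$. For $\delta\ge n^{-1/4}$, plain polishing uses at most $C(\delta^{-1/2}+\log(1/\epsilon))$.*

For the lower bound, an algorithm may know $b$, $c$ and the center, and may use randomness and unlimited computation. It accesses $A$ only through adaptively chosen products $Av$ and $A^\top u$.

**Theorem 4.** *Let $\bar A=0$, $\bar b=0$, $\bar c=\mathbf 1/\sqrt n$ and $m=\lfloor n/4\rfloor$. For every sufficiently small $\sigma$ there are $R,\delta_0,c_0>0$ such that $\Pr(\mathcal E_R)\to1$ and the following holds. If $n^{-1/3}\le\delta\le\delta_0$ and $e^{-n}\le\epsilon\le\delta$, any algorithm using at most $c_0(\delta^{-1/3}+\log(1/\epsilon))$ products finds an $(\epsilon,\delta)$-solution with probability $o(1)$ as $n\to\infty$.*

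## 5 Conclusion

For smoothed LPs with proportional dimensions and bounded solutions, tight feasibility and a moderate gap can be reached in a number of iterations independent of the problem size. Adding one inequality to the polishing subproblem attains the optimal rate for this class.

The results have limitations. The noise is dense, and the constants involve Gaussian tail probabilities, so they are far too large to predict running times. We use a fixed step size and a prescribed restart schedule in place of PDLP's adaptive rules. The lower bound is proved for one center. We leave open whether it holds for every center, and what the complexity is for gaps below $n^{-1/3}$.

## A Analysis of Algorithm 1

We start with the standard ergodic estimate for PDHG.

**Lemma 1.** *Let $z^\star=(w^\star,\lambda^\star)$ be a saddle point and $D=\|z^0-z^\star\|$. A run of length $T$ satisfies*
$$\|\bar z-z^\star\|\le2D,\qquad \|(M\bar w-d,\ M^\top\bar\lambda+\bar s-f)\|\le\frac{3D}{\eta T}.$$
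*On the primal problem in (1), also $\bar s\ge0$ and $\mathrm{comp}\le D^2/(\eta T)$.*

*Proof.* The matrix $P=\begin{pmatrix}I&\eta M^\top\\ \eta M&I\end{pmatrix}$ has spectrum in $[1/2,3/2]$, and
$$P(z^{t-1}-z^{t})=\eta\,(f-M^\top\lambda^{t}-s^{t},\ Mw^{t}-d).\tag{2}$$
Put $s^\star=f-M^\top\lambda^\star$. Taking the inner product of (2) with $z^t-z^\star$ gives
$$\|z^{t-1}-z^\star\|_P^2-\|z^t-z^\star\|_P^2\ \ge\ 2\eta\big[s^{\star\top}(w^t-w^\star)+s^{t\top}(w^\star-w^t)\big].$$
Both terms in the bracket are nonnegative, by optimality of $w^\star$ and of the projection. So $\|z^t-z^\star\|_P$ is nonincreasing, which gives the first bound. Summing (2) gives the second. On the primal problem, $s^t\ge0$ and the bracket equals comp at step $t$. Summing the last display gives the third bound. ∎

**Lemma 2.** *Assume $K$-cubic growth with $K\ge1$. If $\rho\in[\rho_{\min},1]$ and $\|(u,v)\|\le\rho^2/(2K)$, then some triple satisfies*
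$$Ax=b+u,\qquad A^\top y+s=c+v,\qquad \mathrm{comp}\le\rho^3,\qquad \mathrm{dist}\le K\rho.$$

*Proof.* For $t>0$, the strongly convex-concave function
$$(c+v)^\top x-y^\top(Ax-b-u)+\tfrac t2\|x-x^\star\|^2-\tfrac t2\|y-y^\star\|^2$$
has a saddle point on $\mathbb R^n_+\times\mathbb R^m$. At that point,
$$Ax=b+u-t(y-y^\star),\qquad s:=c+v-A^\top y+t(x-x^\star)\ge0,\qquad s^\top x=0.$$
With $D=\mathrm{dist}$, these equations give
$$0\le\mathrm{comp}=-(s-s^\star)^\top(x-x^\star)\le\frac{\rho^2D}{2K}-tD^2.$$
Hence $tD\le\rho^2/(2K)$, and so $\mathrm{res}\le\rho^2$.

If $D>K\rho$, shrink the triple to distance $\min\{D,2K\rho\}$. It then has $\mathrm{comp}\le\rho^3$, contradicting growth. Thus $D\le K\rho$ and $\mathrm{comp}\le\rho^3$. Take a limit point as $t\to0$. ∎

*Proof of Theorem 1.* **Step 2.** Suppose the run with parameter $\rho$ starts at distance at most $2K\rho$, as the first run does. By Lemma 1 it ends with $\mathrm{res}\le\rho^2$ and $\mathrm{comp}\le\rho^3$, and hence with $\mathrm{dist}\le K\rho$. By induction these bounds hold at $\rho=r$, after $O(K^2/r)$ iterations.

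**Step 3.** Fix the primal or the dual problem, and let
$$E(w)=(f-M^\top\lambda^\star)^\top(w-w^\star).$$
This equals $s^{\star\top}x$ or $x^{\star\top}s$, so $E\ge0$ on $\mathcal X$. Since $\|\hat\lambda-\lambda^\star\|\le Kr$,
$$|\ell^\top(w-w^\star)-E(w)|\le Kr\|Mw-d\|.\tag{3}$$
Every triple has $\|s-s^\star\|\le4\,\mathrm{dist}+\mathrm{res}$. Hence $\|w_0-w^\star\|\le6Kr$.

We prove by induction that $\|Mw_k-d\|\le e_k$. Let $q=\rho_k^2/(2Ke_k)$. Lemma 2 gives $w'\in\mathcal X$ with
$$Mw'-d=-q(Mw_k-d),\qquad E(w')\le\rho_k^3,\qquad \|w'-w^\star\|\le6K\rho_k.$$
Put $t_k=1/(1+q)$ and $w^\circ=w_k+t_k(w'-w_k)$. Then $Mw^\circ=d$.

By (3), $\ell^\top(w'-w_k)\le\rho_k^3+Kr(\rho_k^2+e_k)\le3K\rho_k^3$. Since $t_k\le2Ke_k/\rho_k^2$, it follows that $w^\circ\in\mathcal X_k$. So $(w^\circ,0)$ is a saddle point of the $k$th subproblem.

Let $L_k=6K+\|w_k-w^\star\|/\rho_k$. Then $D_k:=\|w^\circ-w_k\|\le t_kL_k\rho_k$. Lemma 1 gives $\|w_{k+1}-w_k\|\le3D_k$, so $L_{k+1}\le(1+3t_k)L_k$. Because $t_k\le\min\{1,2K4^{-k}\}$, the product of these factors is $O(K)$. Therefore
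$$L_k=O(K^2),\qquad D_k=O(K^3e_k/\rho_k).$$
For $C_0$ large, Lemma 1 now gives $\|Mw_{k+1}-d\|\le e_k/4$, completing the induction.

**Gap and cost.** The budgets sum to at most $12K^2r^3$, and $\ell^\top(w_0-w^\star)\le2Kr^3$ by (3). The output $w$ has residual at most $r^3$, and $\|\hat\lambda\|\le2K$. Hence
$$f^\top(w-w^\star)=\ell^\top(w-w^\star)+\hat\lambda^\top(Mw-d)\le16K^2r^3.$$
Also $f^\top(w-w^\star)=E(w)+\lambda^{\star\top}(Mw-d)\ge-Kr^3$. Adding the primal and dual bounds shows that the absolute gap is at most $\delta$. Finally, $\sum_k1/\rho_k=O(1/r+\log(1/\epsilon))$ over the stages executed. This proves (a).

For (b), the same induction applies with $\rho_k=1$. The total movement is $O(K^3r^2)$, and $|f^\top(w_0-w^\star)|\le r^3+Kr^2$. So the absolute gap is $O(K^3r^2)$. ∎

## B Cubic growth of smoothed instances

In this appendix, $C$ and $c_0$ denote large and small positive constants that depend only on $(\sigma,\beta,R)$ and may change between uses. We take $n$ large. Besides Gaussian concentration, we use three standard tools.

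**Gordon's theorem** [19, 20]. Let $W,g,h$ be independent and normal. Let $\mathcal K,\mathcal U$ be compact, $\psi$ continuous, and $\Delta'$ a fixed subvector of $\Delta$. For all $t$,
$$\Pr\Big(\min_{\Delta\in\mathcal K}\max_{u\in\mathcal U}\,u^\top W\Delta'+\psi(\Delta,u)\le t\Big)\le2\Pr\Big(\min_{\Delta\in\mathcal K}\max_{u\in\mathcal U}\,\|\Delta'\|h^\top u-\|u\|g^\top\Delta'+\psi(\Delta,u)\le t\Big).$$

**Contraction** [25, Section 4.2]. For independent uniform signs $\varepsilon_i$ and $1$-Lipschitz $\psi$, we have $\mathbb E\sup_u\sum_i\varepsilon_i\psi(u_i)\le\mathbb E\sup_u\sum_i\varepsilon_iu_i$.

**Talagrand's inequality** [26]. Let $Z=\sup_u\sum_if_{i,u}(X_i)$, where the $X_i$ are independent and the summands are centered and bounded by $1$ in absolute value. If each sum has variance at most $V$, then
$$\Pr(Z\ge\mathbb EZ+t)\le\exp\big(-t^2/(2V+4\mathbb EZ+3t)\big).$$

### B.1 The joint law of the matrix and the optimum

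Almost surely, an optimum of (1) is unique and nondegenerate whenever it exists. Write it as $(x,y,s)$, without stars, and let $B$ be its basis. For fixed $A$ and $B$, the map $(x_B,y,s_{B^c})\mapsto(b,c)$ has Jacobian $\det(A_B)^2$. On the event that an optimum exists, $(A,B,x,y,s)$ therefore has density proportional to
$$\det(A_B)^2\exp\Big(-\frac n{2\sigma^2}\big(\|A-\bar A\|_F^2+\|Ax-\bar b\|^2+\|A^\top y+s-\bar c\|^2\big)\Big)\tag{4}$$
on $x_B>0$, $s_{B^c}>0$. We will condition first on the matrix and then on the optimum.

Call a random vector $\xi\in\mathbb R^I$, with $\beta n\le|I|\le n$, *diffuse* if its coordinates are independent and $\xi_i$ is $N(\mu_i,\tau^2/n)$ conditioned to be positive, where $\|\mu\|\le5R$ and $\sigma/5\le\tau\le\sigma$.

**Lemma 3.** *On the event $\|A\|\le4$, the following hold.*

*(a) Given $(A,B,x,y)$ with $\|y\|\le R$, the vector $s_{B^c}$ is diffuse.*

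*(b) There is an auxiliary vector $\mu$ such that, given $(A,B,y,s,\mu)$ with $\|\mu\|\le5R$, the vector $x_B$ is diffuse. Moreover, $\Pr(\|x\|\le R,\ \|\mu\|>5R)\le e^{-c_0n}$.*

*Proof.* Part (a) can be read from (4). For (b), let $\tau=\sigma/5$ and $D=I-A_B^\top A_B/25\succ0$. With an independent normal $g$, put
$$\mu=Dx_B+A_B^\top\bar b/25+\tau D^{1/2}g.$$
Multiply (4) by the conditional density of $\mu$. The factor depending on $x_B$ is
$$\exp\Big(-\frac n{2\tau^2}\big(\|x_B\|^2-2\mu^\top x_B\big)\Big),$$
which has the required product form. Finally, $\|\mu\|\le R+1$ when $\|x\|\le R$ and $\|g\|\le2$. ∎

For $\pi\ge0$ and $t>0$, let $\mathcal S(\pi,t)$ be the family of index sets $S$ with $\sum_{j\in S}\sqrt n\,\pi_j\le t^2n$.

**Lemma 4.** *Let $\xi$ be diffuse.*

*(a) There is $I_0\subseteq I$ with $|I_0|\ge\beta n/2$ such that $\Pr(\sqrt n\,\xi_i\le\rho)\ge c_0\rho$ for all $i\in I_0$ and $\rho\le1$.*

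*(b) There is a constant $C_1$ such that, for each $t>0$, with probability at least $1-e^{-tn}$,*
$$\sum_{S\in\mathcal S(\xi,t)}e^{|S|}\le e^{C_1tn}.\tag{5}$$

*Proof.* For (a), take the indices with $\sqrt n|\mu_i|\le5R\sqrt{2/\beta}$.

For (b), the density of $\sqrt n\,\xi_i$ is at most $f_i=C(1+\sqrt n|\mu_i|)$, and $\sum_if_i\le Cn$. The left side of (5) is at most $e^{tn}\prod_i(1+e^{1-\sqrt n\xi_i/t})$. Its expectation is at most $e^{tn}\prod_i(1+etf_i)\le e^{Ctn}$. Apply Markov's inequality. ∎

Note that (5) bounds both the number and the sizes of the sets in $\mathcal S(\xi,t)$.

**Lemma 5.** *Fix $(x,y,s)$ with $\|(x,y)\|\le R$. Let $Q$ be the Gaussian law of $(A,b,c)$ conditioned on the linear equations $Ax=b$ and $A^\top y+s=c$. For every event $\mathcal F$,*
$$\Pr\big(\mathcal F\mid\text{the optimum is }(x,y,s)\big)\le e^{Cn^{2/3}}Q(\mathcal F)^{1/2}.$$

*Proof.* By (4), the conditional law is $Q$ reweighted by $\det(A_B)^2$. Under $Q$, the precision form of $A$ is
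$$\frac n{\sigma^2}\big(\|A\|_F^2+\|Ax\|^2+\|A^\top y\|^2\big).$$
So a scalar multiple $X$ of $A_B$ is Gaussian with covariance between $I$ and $(1+R^2)I$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\det(X)^4\le e^{Cm^{2/3}}(\mathbb E\det(X)^2)^2$.

For $\theta>0$, the function $\phi_\theta=\log\det(X^\top X+\theta^2I)$ is $(\sqrt m/\theta)$-Lipschitz in the Frobenius norm. Gaussian concentration and Jensen's inequality give
$$\mathbb E\det(X)^4\le\exp\big(2\mathbb E\phi_\theta+Cm/\theta^2\big),\qquad \mathbb E\det(X)^2\ge\exp(\mathbb E\phi_0).$$

It remains to bound $\mathbb E(\phi_\theta-\phi_0)$. Write $X$ as a standard Gaussian matrix plus an independent matrix, and condition on the latter. Let $\varsigma_1\le\varsigma_2\le\cdots$ be the singular values of $X$.

For $j\ge4$, delete $l=\lfloor j/2\rfloor$ columns to obtain $Y$. Interlacing gives $(j-l)\varsigma_j^{-2}\le\operatorname{tr}(Y^\top Y)^{-1}$. This trace is the sum of the inverse squared distances from each column of $Y$ to the span of the others. Each squared distance is a noncentral $\chi^2_{l+1}$, whose inverse has mean at most $1/(l-1)$. Thus $\mathbb E\varsigma_j^{-2}\le Cm/j^2$.

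The same identity with $l=0$ gives $\mathbb E\varsigma_1^{-1/2}\le Cm$, which handles $j\le3$. For $\theta=m^{1/6}$, Jensen's inequality yields
$$\mathbb E(\phi_\theta-\phi_0)=\sum_j\mathbb E\log(1+\theta^2/\varsigma_j^2)\le C\log m+\sum_{j\ge4}\log(1+C\theta^2m/j^2)\le Cm^{2/3}.\qquad∎$$

### B.2 Random lower bounds block nearly singular directions

**Lemma 6.** *Let $H$ be an injective matrix with at most $3n$ columns and $\|H\|\le L$, and let $\Pi$ project onto its range. Let $\zeta$ be normal, and let $\xi$ be an independent diffuse vector on a set $I$ of columns. There are $a_0,c_1>0$, depending only on $(\sigma,\beta,R,L)$, such that for $\rho\in[n^{-1/7},1]$,*
$$\Pr\big(\exists\Delta:\ \|\Delta\|\le1,\ \|H\Delta-\Pi\zeta\|^2\le a_0\rho,\ \Delta_I\ge-\xi/\rho\big)\le e^{-c_1\rho n}.$$

*Proof.* Call such a $\Delta$ *bad*. Put $\lambda=a_0\rho\le1$ and $\Sigma=(H^\top H+\lambda I)^{-1}$.

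**The case of large trace.** We have
$$\min_\Delta\ \|H\Delta-\Pi\zeta\|^2+\lambda\|\Delta\|^2=\|\Lambda^{1/2}\zeta\|^2,$$
where $0\preceq\Lambda\preceq I$ and $\operatorname{tr}\Lambda=\lambda\operatorname{tr}\Sigma$. A bad $\Delta$ makes this minimum at most $2\lambda$. If $\operatorname{tr}\Sigma>16n$, that has probability at most $e^{-\lambda n}$ by Gaussian concentration. So assume $\operatorname{tr}\Sigma\le16n$.

**Bad vectors lie in a small ellipsoid.** With an independent normal $\zeta'$, let
$$\Delta_0=\Sigma(H^\top\zeta+\sqrt\lambda\,\zeta')\sim N(0,\Sigma/n).$$
Then $\Sigma^{-1}(\Delta-\Delta_0)=H^\top(H\Delta-\Pi\zeta)+\lambda\Delta-\sqrt\lambda\,\zeta'$. Outside an event of probability $e^{-\lambda n/2}$, every bad $\Delta$ therefore satisfies
$$\|\Sigma^{-1/2}(\Delta-\Delta_0)\|\le\sqrt\lambda\,\big(2+\|\Sigma^{1/2}\zeta'\|\big)\le7\sqrt\lambda.$$
Let $L_1=\sqrt{L^2+1}$. Since $\Sigma\succeq I/L_1^2$, we may write $\Delta_0=\omega+g/L_1$, with $g$ normal and $\omega,g,\xi$ independent. Except with probability $e^{-c_0n}$, we have $\|g\|\le2$. Then $u=\Delta-g/L_1$ lies in
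$$U=\{u:\ \|u\|\le3,\ \|\Sigma^{-1/2}(u-\omega)\|\le7\sqrt\lambda\}.$$
Condition on $\omega$. This fixes $U$, which we may assume nonempty.

**A random sample detects every point of $U$.** Let $\theta=6/\sqrt\beta$, and take $I_0$ from Lemma 4. Each $u\in U$ has $\sqrt n\,u_i\le\theta$ for at least $\beta n/4$ indices of $I_0$.

Mark $i\in I_0$ if $\sqrt n\,\xi_i\le\rho$ and $\sqrt n\,g_i\le-L_1(\theta+2)$. If $u$ comes from a bad $\Delta$, then $\sqrt n\,u_i\ge\theta+1$ at every marked index. After independent thinning, the marks $\chi_i$ are independent Bernoulli variables with a common mean $p=c_2\rho$. Here $c_2>0$ does not depend on $a_0$.

Let $\psi(v)=\min\{1,(\theta+1-v)^+\}$. A bad $\Delta$ forces
$$Z:=\sup_{u\in U}\sum_{i\in I_0}(p-\chi_i)\psi(\sqrt n\,u_i)\ge p\beta n/4.$$
By symmetrization, contraction and the definition of $U$,
$$\mathbb EZ\le2\sqrt n\ \mathbb E\sup_{u\in U}\sum_{i\in I_0}\varepsilon_i\chi_iu_i\le14\sqrt{n\lambda p\operatorname{tr}\Sigma}\le56n\sqrt{\lambda p}.$$
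This is at most $p\beta n/8$ when $a_0$ is small. Talagrand's inequality with $V=pn$ gives $\Pr(Z\ge p\beta n/4)\le e^{-c_0pn}$. ∎

### B.3 An escape theorem for matrices with arbitrary mean

Let $M\in\mathbb R^{k\times d}$, with $\|M\|\le2$, $k\le n$ and $d\le3n$. Partition its columns into $F,I,N$ with $|F|+|I|\le k+2$. Let $\Delta'$ be a fixed subvector of $\Delta\in\mathbb R^d$. Let $\xi\in\mathbb R^I$ be diffuse, and let $W$ be an independent normal matrix.

**Lemma 7.** *There is a constant $a\in(0,1)$ with the following property. Let $\rho\in[n^{-1/7},1]$ and $t=a\rho$, and let $\pi\in\mathbb R^N_+$ be a fixed vector satisfying (5). Define*
$$\mathcal K=\Big\{\Delta:\ \|\Delta\|\le1,\ \|\Delta'\|\ge\tfrac1{16R},\ \Delta_I\ge-\xi/\rho,\ \Delta_N\ge0,\ \pi^\top\Delta_N\le t^2\Big\}.$$
*Then $\Pr\big(\exists\Delta\in\mathcal K:\ \|M\Delta+\sigma W\Delta'\|\le t\big)\le e^{-c_0\rho^2n}$.*

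*Proof.* The constants $C$ in this proof do not depend on $a$.

**Reduction to a quadratic inequality.** Apply Gordon's theorem conditionally on $\xi$. It suffices to bound the probability that some $\Delta\in\mathcal K$ satisfies
$$q:=\|M\Delta+\sigma\nu h\|\le\sigma g^\top\Delta'+t,\qquad\text{where }\nu=\|\Delta'\|.$$
We may assume that the normal vectors have norm at most $3$, so that $\alpha:=q/\nu\le C$. Multiply the inequality by $2q$, write $2q^2=q^2+\alpha^2\|\Delta'\|^2$, and divide by $\sigma^2\nu^2$. With
$$H\Delta=\frac{(M\Delta,\ \alpha\Delta')}{\sigma\nu},\qquad \zeta=(-h,g),$$
the result is
$$2\zeta^\top H\Delta-\|H\Delta\|^2\ge\|h\|^2-Ct.\tag{6}$$

Round $(\alpha,\nu)$ to a grid of mesh $t$. Append the rows $tI$ to $H$, extending $\zeta$ by independent normal entries. These changes only affect $C$ in (6). At the price of a union bound over $O(t^{-2})$ choices, $H$ is now deterministic and injective, with $\|H\|\le C$.

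**Removing the small coordinates in $N$.** Write $\mathcal S=\mathcal S(\pi,t)$. The set $S=\{j\in N:\sqrt n\,\Delta_j>1\}$ belongs to $\mathcal S$. Split $\Delta=\Delta^\circ+f$, where $f$ is the restriction of $\Delta$ to $N\setminus S$. Then
$$f\in\mathcal P=\{f\in[0,n^{-1/2}]^N:\ \pi^\top f\le t^2\}.$$
Each vertex of $\mathcal P$ has at most one fractional coordinate. So $\mathcal P$ lies in the convex hull of the vectors $\mathbf 1_{S'}/\sqrt n$, where $S'$ is a member of $\mathcal S$ with at most one index added. By (5), there are at most $e^{Ctn}$ such vectors, each of norm at most $C\sqrt t$.

Let $\Pi_S$ project onto the span of the columns of $H$ in $F\cup I\cup S$. Outside an event of probability $e^{-c_0t^2n}$, the following hold for all $S\in\mathcal S$ and $f\in\mathcal P$:
$$\|h\|^2\ge\frac kn-t,\qquad \|\Pi_\emptyset\zeta\|^2\le\frac kn+t,\qquad \|(\Pi_S-\Pi_\emptyset)\zeta\|^2\le Ct,\qquad \zeta^\top(I-\Pi_S)Hf\le Ct.$$
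The first two are $\chi^2$ tail bounds. The third is a union bound over at most $e^{C_1tn}$ projections of rank at most $C_1tn$. The fourth is a union bound over $e^{Ctn}$ Gaussians of variance at most $Ct/n$.

Since $H\Delta^\circ$ lies in the range of $\Pi_S$, the left side of (6) equals
$$\|\Pi_S\zeta\|^2+2\zeta^\top(I-\Pi_S)Hf-\|H\Delta-\Pi_S\zeta\|^2.$$
Hence $\|H\Delta-\Pi_S\zeta\|^2\le Ct$. As $\|f\|\le C\sqrt t$, we obtain
$$\|H\Delta^\circ-\Pi_S\zeta\|^2\le C_2t$$
for a constant $C_2$ independent of $a$.

**Conclusion.** Choose $a$ so that $C_2a\le a_0$ and $C_1a\le c_1/2$. Apply Lemma 6 to the columns of $H$ in $F\cup I\cup S$. For each $S$, such a $\Delta^\circ$ exists with probability at most $e^{-c_1\rho n}$. A union bound over $\mathcal S$ finishes the proof. ∎

### B.4 Proof of Theorem 2

Put $\gamma=a^2$, and fix $\rho\in[n^{-1/7},1]$. We work on $\mathcal E_R$ with $\|A\|,\|b\|,\|c\|\le4$, and bound the probabilities of two events.

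**The primal event.** Suppose some $x'\ge0$ satisfies
$$\|x'-x\|=\rho,\qquad \|Ax'-b\|\le\gamma\rho^2,\qquad s^\top x'\le\gamma\rho^3.$$
Let $\tilde A=[A,\,-b]$ and $\tilde x=(x,1)$, so that $\tilde A\tilde x=0$. Choose $\vartheta$ so that
$$\Delta=\frac{(x'-x,\,0)-\vartheta\tilde x}{8\rho}$$
is orthogonal to $\tilde x$. Then $|\vartheta|\le1$, $1/(16R)\le\|\Delta\|\le1$ and $\|\tilde A\Delta\|\le a\rho$. Moreover, $\Delta\in\mathcal K$ for the choices
$$\Delta'=\Delta,\quad F=\{n+1\},\quad I=B,\quad N=B^c,\quad \xi=x_B,\quad \pi=s_{B^c}.$$

Let the rows of $Y$ be an orthonormal basis of $y^\perp$. Under $Q$, the only constraint involving the block $Y\tilde A$ is $Y\tilde A\tilde x=0$. On $\tilde x^\perp$, this block therefore has the law of $M+\sigma W$, where $M=Y[\bar A,\,-\bar b]$. Here $k=m-1$, so $|F|+|I|=k+2$.

Let $q(x,y,s)$ be the probability, over $W$ alone, of the event in Lemma 7 for these choices. By Lemma 5, the primal event has conditional probability at most $e^{Cn^{2/3}}q^{1/2}$.

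It remains to show that $q$ is usually small. By Lemmas 3(a) and 4(b), $\pi$ satisfies (5) except with probability $e^{-a\rho n}$. Now condition as in Lemma 3(b). This fixes $M$ and $\pi$ and makes $\xi$ diffuse. Lemma 7 bounds the conditional mean of $q$ by $e^{-c_0\rho^2n}$. By Markov's inequality, $q\le e^{-c_0\rho^2n/2}$ except with probability $e^{-c_0\rho^2n/2}$. Since $\rho^2n\ge n^{5/7}$ dominates $n^{2/3}$, the primal event has probability at most $e^{-c_0n^{5/7}}$.

**The dual event.** Suppose some $y'$ and $s'\ge0$ satisfy
$$\|y'-y\|=\rho,\qquad \|A^\top y'+s'-c\|\le\gamma\rho^2,\qquad x^\top s'\le\gamma\rho^3.$$
Let $\hat A=[A^\top,\,-c]$ and $\tilde y=(y,1)$, so that $\hat A\tilde y=-s$. Put
$$\Delta'=\frac{(y'-y,\,0)-\vartheta\tilde y}{8\rho},\qquad \Delta''=\frac{s'-(1+\vartheta)s}{8\rho},$$
with $\vartheta$ chosen so that $\Delta'\perp\tilde y$. Then $|\vartheta|\le1$ and $\|\hat A\Delta'+\Delta''\|\le\gamma\rho/8$. As $\|\hat A\|\le6$, the vector $\Delta=(\Delta',\Delta'')$ has norm at most $1$. It lies in $\mathcal K$ when $F$ indexes $\Delta'$ and
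$$I=B^c,\quad N=B,\quad \xi=s_{B^c},\quad \pi=x_B.$$

Let the rows of $X$ be an orthonormal basis of $x^\perp$. Under $Q$, the only constraint involving $X\hat A$ fixes its value at $\tilde y$. So we may take $M=X[\bar A^\top,\,-\bar c,\,I]$ and $k=n-1$. Again $|F|+|I|=k+2$. The previous argument applies with the two parts of Lemma 3 exchanged, and it gives the same probability bound.

**All scales.** Take a union bound over the powers of $1/2$ in $[n^{-1/7},1]$. Outside an event of probability $e^{-n^{2/3}}$, neither event occurs at any of these scales. Shrinking toward the optimum then also excludes such points at distances greater than $\rho$.

Finally, consider any $\rho\in[n^{-1/7},1]$ and any triple with $\mathrm{res}\le\rho^2$ and $\mathrm{comp}\le\rho^3$. Shrink it by the factor $\gamma$, and use the power of $1/2$ in $[\rho,2\rho)$. This gives $\gamma\,\mathrm{dist}\le4\rho$. So Theorem 2 holds with $K=4/\gamma$. ∎

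## C Proof of Theorem 4

Divide the constraints by $\sigma$, so that $A$ and $b$ are normal. This changes norms and tolerances by factors depending only on $\sigma$, as may all constants below. Put $p=m/n$ and $\iota=n^{-1/2}\log n$. Every probabilistic statement below holds with probability $1-o(1)$.

Condition on $b$ and $c$, with $b_0:=\|b\|\in[0.4,0.6]$ and $\|c-\bar c\|\le2\sigma$. Let $\xi$ be a uniformly random entry of $\sqrt n\,c$, and let $Z,Z'$ be independent standard Gaussians. For small $\sigma$, comparison with the case $\xi\equiv1$ gives $\theta\in[1/2,1]$ such that
$$\Pr(Z>\theta\xi)=p,\qquad \mu:=\mathbb E\,\xi(Z-\theta\xi)^+\ge0.05.$$
Integration by parts gives $\mathbb E\,Z(Z-\theta\xi)^+=p$, and hence $\mathbb E[((Z-\theta\xi)^+)^2]=p-\theta\mu$. Put $v=b_0\sqrt{\mu/(\theta p)}$.

### C.1 The optimal value

We claim that every unit vector $y$ and $t\ge0$ with $A^\top y\le tc$ satisfy
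$$t\mu\ge p-\sqrt{p(p-\theta\mu)(1-o^2)}-C\iota,\qquad\text{where } o=b^\top y/b_0.\tag{7}$$
Only $t\le p/\mu$ matters. Apply Gordon's theorem to $x^\top(A^\top y-tc)$, minimized over the pairs $(y,t)$ violating (7) and maximized over unit vectors $x\ge0$. The comparison process is $g^\top x-h^\top y-tc^\top x$. At $x$ proportional to $(g-\theta c)^+$, it is at least
$$\frac{p-t\mu}{\sqrt{p-\theta\mu}}-\sqrt{p(1-o^2)}-O(\iota),$$
which is positive for large $C$. This proves (7).

Inequality (7) excludes $t=0$, so the primal is feasible by Farkas' lemma. It also shows that dual feasible points have bounded norm. By Cauchy–Schwarz,
$$\sqrt{(p-\theta\mu)(1-o^2)}+\sqrt{\theta\mu}\,o\le\sqrt p.$$
With (7), this shows that dual feasible points have objective value at most $v+C\iota$.

Next, every unit vector $x\ge0$ has $g^\top x\le\theta c^\top x+\|(g-\theta c)^+\|$. Apply Gordon's theorem to $A$ projected onto $b^\perp$. It follows that every $x\ge0$ with $Ax\in\mathbb Rb$ satisfies
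$$\theta c^\top x\ge\tfrac12\big(\sqrt p-\sqrt{p-\theta\mu}\big)\|x\|.$$
So an optimum exists, has bounded norm, and has value at most $v+C\iota$. Thus $\Pr(\mathcal E_R)\to1$ for some $R$.

An $(\epsilon,\delta)$-solution with $\epsilon\le\delta$ has $\mathrm{res},\mathrm{comp}=O(\delta)$. By Theorem 2, its primal part satisfies
$$\|x\|\le C,\qquad \|Ax-b\|\le C\delta,\qquad c^\top x\le v+C\delta.\tag{8}$$

### C.2 The queries

Fix the algorithm's random bits. We may organize its $T$ queries into $N=T+2$ rounds, where round $t$ asks for $A^\top u_t$ and then $Av_t$. We may take each of the sequences $(u_t)$ and $(v_t)$ to be orthonormal, with $u_1=b/b_0$. Let $U_t$ and $V_t$ be the spans of their first $t$ terms. The last round ensures that the output has the form $x=\sum_t\chi_tv_t$.

Given the past, the unobserved block of $A$ is still Gaussian. So there are normal vectors $g_t$ and $h_t$, each independent of everything before it, with
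$$P_{V_{t-1}^\perp}A^\top u_t=P_{V_{t-1}^\perp}g_t,\qquad Av_t=\sum_{j\le t}(g_j^\top v_t)u_j+P_{U_t^\perp}h_t,\tag{9}$$
where $P$ denotes orthogonal projection.

**The feasibility term.** Suppose $N\le m/4$. Let $d(\cdot,\cdot)$ denote distance to a subspace. Expanding a Gram determinant in two orders gives
$$\frac{d(b,AV_t)}{d(b,AV_{t-1})}=\frac{d(Av_t,\ \mathbb Rb+AV_{t-1})}{d(Av_t,\ AV_{t-1})}\ge\frac{d(h_t,\ U_t+AV_{t-1})}{\|A\|}\ge\frac1{10}.$$
The last step holds because $h_t$ is independent of that subspace, whose dimension is at most $m/2$. So $\|Ax-b\|\ge b_010^{-N}$. Since $\epsilon\ge e^{-n}$, success requires $N=\Omega(\log(1/\epsilon))$, whether or not $N\le m/4$.

### C.3 The gap term

Let $z=\delta^{1/3}$. Suppose that $N\le1/z\le n^{1/9}$ and that (8) holds. Put $a_t=g_t^\top x$, and define the tails
$$r_k=\Big(\sum_{t\ge k}a_t^2\Big)^{1/2},\qquad q_k=\Big(\sum_{t\ge k}\chi_t^2\Big)^{1/2}.$$
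We will show that $r_k$ needs $\Omega(1/z)$ rounds to reach $r_{N+1}=0$.

**What feasibility implies.** We have $|g_j^\top v_t|\le\iota$ for $j>t$, and $|u_j^\top h_t|\le\iota$ for $j\le t$. The Gram matrices of $(g_t)$ and $(h_t)$ are entrywise within $\iota$ of $I$ and $pI$. In particular, $r_1\le C$. Since $N\iota=o(\delta)$, equations (8) and (9) give
$$\sum_ta_tu_t+\sum_t\chi_th_t=b_0u_1+O(\delta).$$
Take inner products with $u_1$, and with $\sum_{t\ge k}\chi_th_t/q_k$ when $q_k>0$. This gives
$$a_1=b_0+O(\delta),\qquad \sqrt p\,q_k\le r_{k+1}+C\delta.\tag{10}$$

**What near-optimality implies.** Let $G=\sum_ta_tg_t/r_1$. By (10) with $k=1$ and Cauchy–Schwarz,
$$G^\top x=r_1\ge\sqrt{b_0^2+p\|x\|^2}-C\delta\ge\theta v+\sqrt{p-\theta\mu}\,\|x\|-C\delta.$$
Gaussian concentration and a $1/n$-net of unit coefficient vectors give $\|(G-\theta c)^+\|\le\sqrt{p-\theta\mu}+\delta$. Combining these bounds with (8),
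$$x^\top(\theta c-G)^+=\theta c^\top x-G^\top x+x^\top(G-\theta c)^+\le C\delta.\tag{11}$$

**A test vector.** Suppose $0<r_k\le r_1z/4$. Write $G=Y+(r_k/r_1)\Gamma$, where
$$Y=\sum_{t<k}a_tg_t/r_1,\qquad \Gamma=\sum_{t\ge k}a_tg_t/r_k.$$
Let $D=(\theta c-Y)^+$, and define
$$w_i=\operatorname{sign}(\Gamma_i)\min\big\{|\Gamma_i|,\ 2(|\Gamma_i|-D_i/z)^+\big\}.$$
If $w_i\ne\Gamma_i$, then $|\Gamma_i|<2D_i/z$, and so $\theta c_i-G_i\ge D_i/2$. Hence $|\Gamma-w|\le(4/z)(\theta c-G)^+$ coordinatewise. By (11),
$$r_k=\Gamma^\top x\le w^\top x+Cz^2.\tag{12}$$

To estimate $w$, first treat the coefficients of $Y$ and $\Gamma$ as fixed. Those of $Y$ have some norm $\alpha\in[1-z^2,1]$. Thus
$$\mathbb E\|w\|^2\le\mathbb E\big[Z'^2\,\mathbf 1\{\alpha Z\ge\theta\xi-z|Z'|\}\big]\le p+Cz.$$
Also, $w$ is odd in $\Gamma$, so it has mean zero given the rounds before $k$. Finally, $w$ is a $(C/z)$-Lipschitz function of $(Y,\Gamma)$.

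Apply Gaussian concentration over a $1/n$-net of these coefficients and of the unit vectors in $V_{k-1}$. The resulting uniform error is $O(z^{-1}\sqrt{N\log n/n})=o(z^2)$. So, for the actual coefficients,
$$\|w\|\le\sqrt p+Cz,\qquad \|P_{V_{k-1}}w\|\le z^2.$$
Therefore $w^\top x\le(\sqrt p+Cz)q_k+Cz^2$. Combining this with (10), (12) and $r_{k+1}\le r_k\le Cz$ yields
$$r_k-r_{k+1}\le Cz^2\qquad\text{whenever } r_k\le r_1z/4.\tag{13}$$

**Counting rounds.** Using $\Gamma$ itself as the test vector gives $r_k\le C(r_{k+1}+z^2)$ for every $k$. Since $r_1\ge0.3$, the first index with $r_k\le r_1z/4$ has $r_k=\Omega(z)$, provided $\delta_0$ is small. By (13), reaching zero takes $\Omega(1/z)$ further rounds.

Success thus requires both $N=\Omega(\delta^{-1/3})$ and $N=\Omega(\log(1/\epsilon))$, which proves Theorem 4. ∎
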